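# A Sharp Computational Threshold for Rare Pattern Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rare pattern anomaly detection flags a point when it lies in a pattern whose probability is small relative to its volume. For axis-aligned boxes, the pattern space of Isolation Forest, a sample linear in the dimension suffices, but the known guarantee assumes a search oracle. We ask how much of this guarantee survives in polynomial time, and we determine the answer assuming NP ≠ RP. Suppose a point lies in a box of volume $e^{-L}$ and probability $p$. If $p+L<1$, a convex program finds a box around the point whose ratio of probability to volume is at most $(1+\epsilon)\left(\frac{p}{1-L}\right)^{1-L}\left(\frac{1-p}{L}\right)^{L}$, and this bound is optimal. If $p+L\ge1$, no nontrivial guarantee is possible. Thus nearly empty boxes are efficiently detectable exactly when their volume exceeds $1/e$. We also find the optimal guarantee for every prescribed volume of the reported box, and show that shallow trees provide no such guarantee.

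## 1 INTRODUCTION

Many unsupervised anomaly detectors search for a simple region that contains the query point and unusually little data. Siddiqui, Fern, Dietterich and Das [19] formalized this as Rare Pattern Anomaly Detection (RPAD) and gave it a Probably Approximately Correct (PAC) analysis. Their algorithm, RAREPATTERNDETECT, needs a number of examples linear in the VC-dimension of the pattern space. Their leading example is the space of axis-aligned boxes, which underlies Isolation Forest [15].

RAREPATTERNDETECT leaves the search for a rare pattern to an oracle. Its authors anticipated that some of these search problems would be NP-hard, and regarded existing detectors as practical approximations. This raises a quantitative question. *If a point lies in a very rare box, how rare a box around it can be found in polynomial time?*

The answer depends sharply on volume. A box of volume $u$ is obtained from the unit cube by removing slabs whose volumes sum to at most $\ln(1/u)$. If the box is empty and $u>1/e$, one of these slabs holds more than its share of the data, which gives an algorithm somewhere to start. We show how to extract the best possible guarantee from this signal. We also show that once the signal disappears, no efficient algorithm can replace it in the worst case.

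The closest geometric work concerns the largest empty box and the star discrepancy. The exact algorithm of Chan [4] and the approximation scheme of Dumitrescu and Jiang [6] take time exponential in the dimension. Gnewuch et al. [11] proved NP-hardness of exact optimization, using an encoding of covering problems by boxes on which we build. Giannopoulos et al. [10] proved parameterized hardness and inapproximability. In their instances either the boxes are exponentially small or the gap vanishes, whereas RPAD concerns constant volumes and constant tolerances. Recent work on covering points with many boxes [2] has a different objective. We know of no earlier tight bound for the ratio of probability to volume.

Our tools come from maximum coverage: the budgeted greedy algorithm [12, 13], randomized rounding [17], and Feige's hardness theorem [8], in a form that treats all budgets at once [7]. For boxes anchored at a corner, the usual $(1-1/e)$-approximation gives a ratio bound that stays above $1/(eu)$ however rare the box is. Our bound tends to zero with the rareness whenever $u>1/e$. On the hardness side, we construct distributions in which *every* large box, wherever it lies, is controlled.

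This paper makes four contributions. First, we define efficient detection and introduce an explicit threshold $\sigma^*$ (Sections 2 and 3). Second, we give polynomial time algorithms that approach this threshold (Section 4). Third, we prove that passing it is NP-hard, even for test points drawn from the data distribution (Section 5). Fourth, we work out the consequences for boxes, bounded-depth trees and conjunctions (Section 6).

## 2 RARE PATTERN ANOMALY DETECTION WITH BOXES

Data are drawn from an unknown distribution $P$ on $\mathcal X=[0,1]^d$, and the reference distribution $U$ is uniform. A *box* is a product $h=\prod_i I_i$ of intervals of positive length, whose endpoints may be open or closed. Its *normalized probability* is $f(h)=P(h)/U(h)$, and it is *$\tau$-rare* if $f(h)\le\tau$.

The sample bounds derived in [19] depend on the smallest reference probability of a pattern, so we make that parameter explicit. Let $\mathcal B_u$ be the set of boxes of volume at least $u$. In particular, $\mathcal B_0$ contains all boxes. A point is a *$\tau$-outlier for $\mathcal B_u$* if it lies in a $\tau$-rare box of $\mathcal B_u$. Otherwise it is *$\tau$-common for $\mathcal B_u$*.

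Let $\widehat P$ be the empirical distribution of a training set $\mathcal D$. Boxes have VC-dimension $2d$ [3]. By uniform convergence [14], $N=O(\kappa^{-2}(d+\ln\frac1\delta))$ examples ensure that, with probability at least $1-\delta$,

$$|\widehat P(h)-P(h)|\le\kappa\quad\text{for every box }h. \tag{1}$$

On this event, the *certified score*

$$\bar f(h)=\frac{\widehat P(h)+\kappa}{U(h)}$$

is an upper bound on $f(h)$ for every box.

## 3 EFFICIENT DETECTION FRAMEWORK

We allow a detector to lose in two ways. The box that justifies a detection may be less rare than the best box, and it may be smaller.

**Definition 1.** *Let $0<u,\tau<1$, $0\le v\le u$ and $\sigma>\tau$. An algorithm is a $(u,\tau,v,\sigma)$-detector if, for every $d$, $P$ and $\delta$, with probability at least $1-\delta$ it detects all $\tau$-outliers for $\mathcal B_u$ and rejects all points that are $\sigma$-common for $\mathcal B_v$. It is* efficient *if its sample size and time per query are polynomial in $d$ and $\ln\frac1\delta$.*

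In computational statements, $u,\tau,v,\sigma$ are fixed rationals, inputs are rational, and time may also depend polynomially on their bit length.

The case $v=u$, $\sigma=\tau+\epsilon$ is the PAC-RPAD requirement of [19], which RAREPATTERNDETECT meets for every $\epsilon>0$ using its oracle. At the other extreme, $\sigma\ge1$ is trivial: since $f(\mathcal X)=1$, the detector may flag everything.

Write $L=\ln(1/u)$ and $p=\tau u$, and define

$$\psi(s)=u^{-s}\left(p+(1-p)e^{-s}\right),\qquad \sigma^*(u,\tau,v)=\min\{\psi(s):\ s\ge0,\ u^s\ge v\}. \tag{2}$$

Informally, an algorithm can shrink the cube to volume $u^s$ and remove all but an $e^{-s}$ fraction of the data outside the rare box. The resulting normalized probability is $\psi(s)$. The minimum in (2) is attained, because $\psi$ is continuous and tends to infinity.

**Lemma 1.** *The following hold.*

*(a) $\tau<\sigma^*(u,\tau,v)\le1$, and $\sigma^*(u,\tau,v)<1$ if and only if $p+L<1$.*

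*(b) If $p+L<1$, then*
$$\sigma^*(u,\tau,0)=\left(\frac{p}{1-L}\right)^{1-L}\left(\frac{1-p}{L}\right)^{L}.$$

*(c) For every $\tau$-rare $h\in\mathcal B_u$ and every $s\ge0$,*
$$U(h)^{-s}\left(P(h)+(1-P(h))e^{-s}\right)\le\psi(s).$$

*Proof.* (a) The function $\psi(s)=pe^{sL}+(1-p)e^{-s(1-L)}$ is convex, with $\psi(0)=1$ and $\psi'(0)=p+L-1$. Every $s\in[0,1]$ is feasible in (2). This gives the upper bound and the criterion for $\sigma^*<1$. For the lower bound, the weighted AM–GM inequality and $1-e^{-s}\le s$ give

$$\psi(s)>\tau u^{-s}\left(e^{-s}+u(1-e^{-s})\right)\ge\tau u^{-s}u^{1-e^{-s}}\ge\tau .$$

(b) The derivative vanishes when $e^s=(1-p)(1-L)/(pL)$, which exceeds $1$. Substituting gives the formula.

(c) The left side increases with $P(h)$. It is therefore at most $w^{-s}e^{-s}+\tau w^{1-s}(1-e^{-s})$, where $w=U(h)\in[u,1]$. The derivative of this expression in $w$ is

$$w^{-s-1}\left(-se^{-s}+\tau w(1-s)(1-e^{-s})\right).$$

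This is nonpositive for $s\ge1$. It is also nonpositive for $s<1$, since $1-s\le e^{-s}$ and $1-e^{-s}\le s$. Hence the maximum is at $w=u$, where the expression equals $\psi(s)$. □

## 4 POLYNOMIAL TIME ALGORITHMS

Both of our algorithms build a box around the query $x$ by removing slabs. For each $y\in\mathcal D$ and each coordinate $i$ with $y_i\ne x_i$, define the *cut*

$$\{z\in\mathcal X:z_i\le y_i\}\ \text{ if } y_i<x_i,\qquad \{z\in\mathcal X:z_i\ge y_i\}\ \text{ if } y_i>x_i .$$

Let $\mathcal C$ be the set of these cuts, so $|\mathcal C|\le dN$. For every $S\subseteq\mathcal C$, the set $g_S=\mathcal X\setminus\bigcup_{c\in S}c$ is a box containing $x$.

Conversely, let $h=\prod_iI_i$ contain $x$. In each coordinate and each direction, take the largest cut disjoint from $h$, if there is one. Call the resulting set $S(h)$. Its cuts cover every training point outside $h$, and those in coordinate $i$ have total volume at most

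$$1-|I_i|\le\ln(1/|I_i|). \tag{3}$$

Each algorithm returns a box $g\ni x$ and **detects $x$ exactly when $\bar f(g)\le\sigma$**. On event (1), every detection then comes with a $\sigma$-rare box. It remains to bound $\bar f(g)$ when $x$ is an outlier. We do this in two cases: 1) the reported box may have any volume, and 2) it must have volume at least $v>0$.

### 4.1 UNRESTRICTED VOLUME

Give each cut a weight $\lambda_c\ge0$, and let $\Lambda(y)=\sum_{c\ni y}\lambda_c$. Define

$$F(\lambda)=\Big(\kappa+\frac1N\sum_{y\in\mathcal D}e^{-\Lambda(y)}\Big)\exp\Big(\sum_{c\in\mathcal C}\lambda_cU(c)\Big).$$

Objectives of this form are familiar from maximum entropy estimation [5]. The algorithm in Table 1 minimizes $F$ and rounds the solution.

**Table 1: CONVEXPEEL Algorithm**

> **Input:** $x$, $\mathcal D$, $\kappa\in(0,1)$
>
> 1. Minimize $F$ over $[0,\ln\frac1\kappa]^{\mathcal C}$ to within a factor $1+\kappa$.
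> 2. Round the weights to a set $S$ by Lemma 2, and return $g_S$.

**Lemma 2.** *Given $\lambda\ge0$, one can find in polynomial time a set $S\subseteq\mathcal C$ with $\bar f(g_S)\le F(\lambda)$.*

*Proof.* Put each cut in $S$ independently with probability $1-e^{-\lambda_c}$. A point $y$ then lies in $g_S$ with probability $e^{-\Lambda(y)}$. Hence $\kappa+E\widehat P(g_S)$ is the first factor of $F$. By Jensen's inequality,

$$E\,U(g_S)=\int e^{-\Lambda}\,dU\ge\exp\Big(-\sum_c\lambda_cU(c)\Big).$$

Therefore $(\kappa+E\widehat P(g_S))/E\,U(g_S)\le F(\lambda)$.

Now decide the cuts one at a time by the method of conditional expectations [17]. At each step, the numerator and denominator are the same convex combination of their values under the two possible decisions. So one of the decisions does not increase the ratio. The conditional numerator is a sum over $\mathcal D$. The conditional denominator is a product of $d$ integrals of one-dimensional step functions. Both can be computed in polynomial time. □

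**Theorem 1.** *CONVEXPEEL runs in time polynomial in $d$, $N$ and $1/\kappa$. On event (1), its output satisfies*

$$\bar f(g)\le(1+\kappa)\Big(1+\frac{3\kappa}{\tau u}\Big)\sigma^*(u,\tau,0)$$

*simultaneously for all $x,u,\tau$ such that $x$ is a $\tau$-outlier for $\mathcal B_u$. In particular, for $0<\epsilon\le1$ and $\sigma\ge(1+\epsilon)\sigma^*(u,\tau,0)$, it gives an efficient $(u,\tau,0,\sigma)$-detector with $N=O\big((\epsilon\tau u)^{-2}(d+\ln\frac1\delta)\big)$.*

*Proof.* The function $\ln F$ is a log-sum-exp plus a linear function, so it is convex. Its partial derivatives lie in $[-1,1]$. Projected gradient descent therefore completes Step 1 in $O(|\mathcal C|^2\kappa^{-2}\ln^2\frac1\kappa)$ iterations. The derivative bound also shows that polynomially many bits of precision suffice, and that the rounding probabilities may be taken rational.

Let $h\in\mathcal B_u$ be $\tau$-rare with $x\in h$, and fix $s\ge0$. Set $\lambda_c=\min(s,\ln\frac1\kappa)$ on $S(h)$, and zero elsewhere. By (3), the second factor of $F$ is at most $U(h)^{-s}$. Every training point outside $h$ has $e^{-\Lambda(y)}\le e^{-s}+\kappa$. Using (1) and then Lemma 1(c),

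$$F(\lambda)\le U(h)^{-s}\left(P(h)+(1-P(h))e^{-s}+3\kappa\right)\le\psi(s)+3\kappa u^{-s}.$$

Since $\psi(s)\ge\tau u\cdot u^{-s}$, this is at most $(1+3\kappa/(\tau u))\psi(s)$. Minimize over $s$ and apply Lemma 2. For the last claim, take $\kappa=\epsilon\tau u/8$. □

### 4.2 PRESCRIBED VOLUME

When $v>0$, controlling the expected volume is not enough. We instead guess the important cuts and choose the remaining ones greedily (Table 2). The greedy step resembles the peeling of Friedman and Fisher [9], and the enumeration follows work on budgeted coverage [12, 13].

**Table 2: SEEDEDPEEL Algorithm**

> **Input:** $x$, $\mathcal D$, $\kappa$, $v$, $\beta$
>
> 1. For every seed $A\subseteq\mathcal C$ with $|A|\le2\beta^{-2}$ and every $\theta\in\{0\}\cup\{U(c):c\in\mathcal C\}$:
>    - Set $g=g_A$. Call a cut *admissible* if its volume is at most $\theta$ and its coordinate is not used by $A$.
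>    - While some admissible cut has $\widehat P(g\cap c)>0$, remove from $g$ such a cut maximizing $\widehat P(g\cap c)/U(c)$. The ratio is infinite when $U(c)=0$.
> 2. Among all boxes encountered that have volume at least $v$, return one minimizing $\bar f$.

**Theorem 2.** *For $0<v\le u$, $0<\epsilon\le1$ and $\sigma\ge\sigma^*(u,\tau,v)+\epsilon$, SEEDEDPEEL gives an efficient $(u,\tau,v,\sigma)$-detector with $N=O\big((\epsilon v)^{-2}(d+\ln\frac1\delta)\big)$.*

*Proof.* Put $T=\ln(1/v)$, $\kappa=\epsilon v/4$ and $\beta=\epsilon v/(8T+6)$. Each greedy step removes a training point, so the running time is $(dN)^{O(\beta^{-2})}$.

Assume (1). Let $h=\prod_iI_i\in\mathcal B_u$ be $\tau$-rare with $x\in h$, and let $s$ attain the minimum in (2). Note that $L\le T$ and $sL\le T$.

*Splitting the cuts.* Charge each training point outside $h$ to one coordinate in which a cut of $S(h)$ covers it. Let $H$ be the set of coordinates charged with empirical mass greater than $\beta^2$, so $|H|\le\beta^{-2}$. Define

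$$\ell_i=\ln(1/|I_i|),\qquad L_1=\sum_{i\in H}\ell_i,\qquad L_2=\sum_{i\notin H}\ell_i .$$

Then $L_1+L_2=\ln(1/U(h))\le L$.

Discard the cuts of $S(h)$ in coordinates $i\notin H$ with $\ell_i>\beta L_2$. There are at most $1/\beta$ such coordinates, so this uncovers empirical mass at most $\beta$. Let $R$ be the set of remaining cuts in coordinates outside $H$. By (3), each has volume at most $\beta L_2$, and their volumes sum to at most $L_2$. Let $\theta$ be the largest of these volumes, or zero if $R$ is empty.

*One greedy run.* For $J\subseteq H$, let $A(J)$ consist of the cuts of $S(h)$ in the coordinates $J$. Put $a_J=\widehat P(g_{A(J)\cup R})$ and $b_J=\widehat P(g_{A(J)})$. We claim that the run with seed $A(J)$ and bound $\theta$ encounters a box $g^J$ with

$$U(g^J)\ge\exp\Big(-\sum_{i\in J}\ell_i-sL_2\Big), \tag{4}$$

$$\widehat P(g^J)\le a_J+(b_J-a_J)e^{-s}+(4T+2)\beta. \tag{5}$$

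All cuts in $R$ are admissible. Whenever the excess $r=\widehat P(g)-a_J$ is positive, they cover empirical mass at least $r$ in the current box $g$. So the run can end only with $r\le0$. If $L_2=0$, the run removes no volume, and its final box proves the claim.

Suppose $L_2>0$. While $r>0$, some cut in $R$ has ratio at least $r/L_2$. The chosen cut $c$ therefore reduces $r$ by at least $rU(c)/L_2$. After removing cuts whose volumes sum to $t$, we have

$$r\le(b_J-a_J)e^{-t/L_2}.$$

Let $g^J$ be the last box of the run with $t\le(1-2\beta L)sL_2$. If the run ends there, then (5) holds. Otherwise the next cut has volume at most $\beta L_2$, so $t/L_2>s-(2T+1)\beta$. Then (5) follows from $e^z\le1+2z$ for $z\in[0,1]$.

To prove (4), let $z_i$ be the length removed greedily in coordinate $i$. Cuts in the same coordinate and direction are nested, so $z_i\le2\beta L<1$. Also $\sum_iz_i\le t$. These coordinates are not used by the seed, so the seed's volume is multiplied by

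$$\prod_i(1-z_i)\ge\exp\Big(-\frac{t}{1-2\beta L}\Big)\ge e^{-sL_2}.$$

This proves the claim. Every $g^J$ is eligible in Step 2, because

$$U(g^J)\ge e^{-L_1-sL_2}\ge\min(u,u^s)\ge v .$$

*Averaging over seeds.* Put each coordinate of $H$ in $J$ independently with probability $1-e^{-s}\le s$. By (4) and Jensen's inequality, $E\,U(g^J)\ge U(h)^s\ge v$.

The quantity $a_J+(b_J-a_J)e^{-s}$ is the expected mass left if we remove $A(J)$ and then, with probability $1-e^{-s}$, all of $R$. In this experiment with random $J$, a point covered by $A(H)\cup R$ survives with probability at most $e^{-s}$. Including the discarded mass, (5) gives

$$E\,\widehat P(g^J)\le\widehat P(h)+(1-\widehat P(h))e^{-s}+(4T+3)\beta .$$

Some $J$ has $\bar f(g^J)\le(\kappa+E\widehat P(g^J))/E\,U(g^J)$. By (1) and Lemma 1(c), this is at most

$$\psi(s)+\frac{2\kappa+(4T+3)\beta}{v}=\sigma^*(u,\tau,v)+\epsilon. \qquad\square$$

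## 5 HARDNESS OF DETECTION

We reduce from Label Cover. An instance is a biregular bipartite graph with $k$ left vertices, together with alphabets $\Sigma_1,\Sigma_2$ and a map $\pi_{jw}:\Sigma_1\to\Sigma_2$ for each edge $(j,w)$. A labeling satisfies an edge if $\pi_{jw}$ sends the label of $j$ to the label of $w$. The *value* is the largest fraction of edges satisfied by one labeling.

For every constant $\xi>0$, it is NP-hard to distinguish value $1$ from value at most $\xi$ [1, 8, 18]. Taking disjoint copies preserves the value, so we may assume that $k$ exceeds any given constant.

### 5.1 A COVERAGE GAP AT EVERY BUDGET

Use one coordinate for each pair $(j,a)$ of a left vertex and a label, so $d=k|\Sigma_1|$. Draw a random set $Z$ of coordinates as follows. Let $w$ be the right endpoint of a uniformly random edge. For each $b\in\Sigma_2$, independently choose a uniformly random neighbor $j_b$ of $w$. Set

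$$Z=\{(j_b,a):\ b\in\Sigma_2,\ \pi_{j_bw}(a)=b\}.$$

The next lemma is a version of Feige's coverage gap [8]. A statement for multiple budgets appears in [7, Prop. 3.2]. We include a short proof because Section 6.2 needs the number of sets in the cover to equal $k$.

**Lemma 3.** *If the value is $1$, there is a set $S^*$ of $k$ coordinates such that $Z\cap S^*$ always consists of one element, uniformly distributed on $S^*$. If the value is at most $\xi$, then every set $S$ of $\alpha k$ coordinates satisfies*

$$\Pr(Z\cap S=\emptyset)\ge e^{-\alpha}-\sqrt{\alpha\xi}.$$

*Proof.* Given a labeling that satisfies every edge, let $S^*$ consist of the left vertices paired with their labels. Only the index $b$ equal to the label of $w$ contributes to $Z\cap S^*$, and it contributes exactly one element. The corresponding $j_b$ is uniform by regularity.

For the second claim, let $S_j=\{a:(j,a)\in S\}$. Let $q_w(b)$ be the fraction of neighbors $j$ of $w$ with $b\in\pi_{jw}(S_j)$. Define

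$$\Pi_w=\prod_b(1-q_w(b)),\qquad G_w=\sum_bq_w(b),\qquad M_w=\max_bq_w(b).$$

Then $\Pr(Z\cap S=\emptyset)=E\,\Pi_w$, and $E\,G_w\le E|S_j|=\alpha$.

Label each $w$ by a maximizer $b_w$ of $q_w$. Label each $j$ by a uniform element of $S_j$, or arbitrarily if $S_j$ is empty. On a random edge, let $\chi$ indicate that $b_w\in\pi_{jw}(S_j)$. The expected fraction of satisfied edges is at least $E[\chi/|S_j|]$, with $0/0=0$. By Cauchy–Schwarz,

$$(E\,M_w)^2=(E\chi)^2\le E[\chi/|S_j|]\cdot E|S_j|\le\xi\alpha .$$

If $M_w<1$, the inequality $1-q\ge e^{-q/(1-q)}$ gives $\Pi_w\ge e^{-G_w/(1-M_w)}$. By weighted AM–GM,

$$e^{-G_w}\le\Pi_w^{1-M_w}\le\Pi_w+M_w .$$

The bound $e^{-G_w}\le\Pi_w+M_w$ is trivial if $M_w=1$. Take expectations and apply Jensen's inequality. □

### 5.2 FROM COVERAGE TO BOXES

Let $\mathbf 1=(1,\dots,1)$. As in [19], let REC($k$) denote the boxes defined by at most $k$ threshold tests.

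**Theorem 3.** *Let $\tau<\sigma<\sigma^*(u,\tau,v)$. There are constants $\xi>0$ and $k_0$ such that every Label Cover instance with $k\ge k_0$ yields a polynomial time samplable distribution $P$ with the following properties.*

1. *If the value is $1$, then $\mathbf 1$, every point in the support of $P$, and all but an $O(1/k)$ fraction of the cube are $\tau$-outliers for $\mathcal B_u$. Their rare boxes belong to REC($k$).*
2. *If the value is at most $\xi$, then $\mathbf 1$ is $\sigma$-common for $\mathcal B_v$. If also $v>0$, every point of the cube is $\sigma$-common for $\mathcal B_v$.*

*Consequently, there is no efficient $(u,\tau,v,\sigma)$-detector unless NP = RP.*

*Proof.* For $\tau'<\tau$, definition (2) gives $\sigma^*(u,\tau',v)\ge(\tau'/\tau)\sigma^*(u,\tau,v)$. We can therefore fix a rational $\tau'\in(0,\tau)$ with

$$\sigma':=\sigma^*(u,\tau',v)>\sigma .$$

Put $p'=\tau'u$. Implied constants below depend only on these fixed parameters.

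Let $n$ be the least positive integer with $(1-1/n)^k\ge u$, and put $\gamma=1/n\le1/2$. Then $n=k/L+O(1)$, and

$$k\gamma\le L,\qquad k\ln\frac1{1-\gamma}=L\,(1-O(1/k)). \tag{6}$$

*The distribution.* Let $Z'$ be empty with probability $p'$, and distributed as $Z$ otherwise. Set $y_i=\gamma$ for $i\in Z'$, and draw the other coordinates independently and uniformly from $(\gamma,1]$. Call this distribution $P_0$.

Obtain $P$ by rounding each coordinate up to a multiple of $\gamma/d$. It can be sampled in polynomial time, up to exponentially small error. Rounding changes membership in a given box with probability at most $2\gamma/(1-\gamma)\le4\gamma$. It never moves a point out of a box containing $\mathbf 1$, and it preserves the events $y_i>\gamma$.

*Value $1$.* For a point $x$, let $J(x)=\{i\in S^*:x_i\le\gamma\}$. The box

$$h_x=\{y:\ y_i>\gamma\text{ for all }i\in S^*\setminus J(x)\}$$

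contains $x$, belongs to REC($k$), and has volume at least $u$. By Lemma 3,

$$P(h_x)=p'+(1-p')|J(x)|/k .$$

So $h_x$ is $\tau$-rare whenever $|J(x)|\le k(\tau-\tau')u$. At $\mathbf 1$ and on the support of $P$ we have $|J(x)|\le1$, which suffices for large $k$. Under $U$ we have $E|J(x)|=k\gamma\le L$, and Markov's inequality completes property 1.

*Value at most $\xi$.* Let $h=\prod_iI_i\in\mathcal B_v$. If $v=0$, assume that $\mathbf 1\in h$. If $v>0$, take $k$ large enough that $2\gamma<v$. In either case, the right endpoint $t_i$ of every $I_i$ exceeds $\gamma$. Define

$$S=\{i:\gamma\notin I_i\},\qquad r_i=\frac{|I_i\cap(\gamma,1]|}{1-\gamma}\le1 .$$

Given a set $Z'$ disjoint from $S$, the unrounded point lies in $h$ with probability $\prod_{i\notin Z'}r_i$. Hence

$$\frac{P_0(h)}{U(h)}\ge\Pr(Z'\cap S=\emptyset)\prod_{i=1}^d\frac{r_i}{|I_i|}. \tag{7}$$

If $i\in S$, then $I_i\subseteq(\gamma,1]$, so $r_i/|I_i|=1/(1-\gamma)$. If $i\notin S$, then $|I_i|\le t_i$ gives

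$$\frac{r_i}{|I_i|}\ge\frac{t_i-\gamma}{(1-\gamma)t_i}=1-\frac{\gamma}{1-\gamma}\Big(\frac1{t_i}-1\Big)>0 .$$

When $\mathbf 1\in h$, these factors are all at least $1$. When $v>0$, their product is at least $1-2\gamma/v$, because

$$\sum_i\Big(\frac1{t_i}-1\Big)\le\prod_i\frac1{t_i}\le\frac1v .$$

Define $s\ge0$ by $u^s=(1-\gamma)^{|S|}$, and note that $u^s\ge U(h)\ge v$. Put

$$\Phi=u^{-s}\left(p'+(1-p')\Pr(Z\cap S=\emptyset)\right).$$

Combining (7) with the effect of rounding, we obtain

$$f(h)\ge\Phi\quad\text{if }v=0,\qquad f(h)\ge(1-2\gamma/v)\Phi-4\gamma/v\quad\text{if }v>0 .$$

If $u^s\le p'$, then $\Phi\ge1\ge\sigma'$. Otherwise $s$ and $u^{-s}$ are bounded by constants, and (6) gives $|S|/k=s+O(1/k)$. Lemma 3 then yields

$$\Phi\ge u^{-s}\left(p'+(1-p')e^{-s}\right)-O(1/k+\sqrt\xi)\ge\sigma'-O(1/k+\sqrt\xi).$$

For small $\xi$ and large $k$, every such box therefore has $f(h)>\sigma$. This is property 2.

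Running a detector on samples from $P$, with query $\mathbf 1$, distinguishes the two cases with bounded error. An efficient detector would thus put NP in BPP, which implies NP = RP. □

For $v>0$, the reduction works equally well with a query drawn from $P$ or from $U$. The hardness does not depend on an adversarial test point.

## 6 APPLICATION TO SPECIFIC PATTERN SPACES

### 6.1 AXIS-ALIGNED BOXES

Theorems 1–3 together answer the question of the introduction.

**Corollary 1.** *Assume NP ≠ RP. An efficient $(u,\tau,v,\sigma)$-detector exists if $\sigma>\sigma^*(u,\tau,v)$, and does not exist if $\sigma<\sigma^*(u,\tau,v)$. In particular, one exists for some $\sigma<1$ if and only if*

$$\tau u+\ln(1/u)<1 .$$

Three consequences follow from Lemma 1.

- **No volume bound makes PAC-RPAD efficient.** For every $u\in(0,1)$, the infimum of the efficiently achievable tolerances on $\mathcal B_u$ is $\sigma^*(u,\tau,u)-\tau$, which is positive.
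- **At or below volume $1/e$, nothing can be guaranteed.** For arbitrarily small constants $\tau,v,\epsilon>0$, it is hard to tell whether every data point is a $\tau$-outlier for $\mathcal B_u$ or every point is $(1-\epsilon)$-common for $\mathcal B_v$.
- **Above volume $1/e$, a power of the rareness survives.** As $\tau\to0$, we have $\sigma^*(u,\tau,0)=\Theta(\tau^{1-\ln(1/u)})$. In contrast, $\sigma^*(u,\tau,u)\to1/(eu)$, so allowing smaller explanations is essential.

**Table 3: Optimal Guarantees for $\tau=0.01$**

| Volume $u$ | $\sigma^*(u,\tau,0)$ | $\sigma^*(u,\tau,u)$ |
|---|---|---|
| $4/5$ | 0.040 | 0.466 |
| $1/2$ | 0.363 | 0.742 |
| $1/3$ | 1 | 1 |

### 6.2 BOUNDED-DEPTH TREES

The experiments in [19] minimize normalized frequency over the leaves of a forest of depth $k$. These leaves belong to REC($k$). The following example shows that no choice or number of shallow trees can match Theorem 1.

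**Proposition 1.** *For every $u\in(0,1)$ and every $d$, there is a distribution under which some box of volume $u$ has probability zero, while $f(h)\ge1-k/d$ for every $k\le d$ and $h\in\mathrm{REC}(k)$.*

*Proof.* Let $P$ be uniform on the complement of $h^*=[0,u^{1/d}]^d$. A box $h\in\mathrm{REC}(k)$ leaves at least $d-k$ coordinates unconstrained, so $U(h^*\mid h)\le u^{1-k/d}$. By concavity of $t\mapsto1-u^t$,

$$f(h)\ge\frac{1-u^{1-k/d}}{1-u}\ge1-\frac kd. \qquad\square$$

For fixed $u>1/e$, CONVEXPEEL finds an arbitrarily rare box around every point of $h^*$. A forest of depth $o(d)$ contains no leaf with normalized probability below $1-o(1)$.

One might instead ask to detect only the outliers witnessed by REC($k$). Exhaustive search does this in time $(dN)^{O(k)}$. An exponent linear in $k$ is necessary for any improvement on $\sigma^*$, assuming randomized Gap-ETH. This hypothesis states that, for some $\eta>0$, no randomized subexponential time algorithm distinguishes satisfiable 3-CNF formulas from those in which at most a $1-\eta$ fraction of the clauses can be satisfied.

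**Theorem 4.** *Assume randomized Gap-ETH, and let $\tau<\sigma<\sigma^*(u,\tau,v)$. For no function $C$ is there a $(u,\tau,v,\sigma)$-detector running in time $C(k)d^{o(k)}$, even if it need only detect points in $\tau$-rare boxes of $\mathcal B_u\cap\mathrm{REC}(k)$.*

*Proof.* Manurangsi [16, Thm. 9] proves the following under this hypothesis. Fix $t\ge2$ and $\eta>0$, and consider biregular Label Cover instances of size $m$ and right degree $t$. No algorithm running in time $C(k)m^{o(k)}$ distinguishes instances of value $1$ from instances in which, under every left labeling, fewer than an $\eta$ fraction of right vertices receive the same projected label from two distinct neighbors.

Instances of the second kind have value at most $\eta+1/t$. Choose $\eta+1/t\le\xi$ and apply Theorem 3. Its rare boxes lie in REC($k$), and both $d$ and the sampling time are polynomial in $m$. □

### 6.3 CONJUNCTIONS

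Corollary 1 also holds for conjunctions of literals on $\{0,1\}^d$, when $U$ is a product distribution of full support supplied as input. The proofs in Section 4 apply with the single cut $\{y:y_i\ne x_i\}$ in each coordinate.

For hardness, take $U(y_i=0)=\gamma$, and let a data point be the indicator vector of the complement of $Z'$. The case of value $1$ is unchanged. A conjunction of positive literals on a set $S$ has normalized probability exactly $\Phi$. A conjunction with a negative literal excludes $\mathbf 1$ and has reference probability at most $\gamma$, so it does not affect property 2.

## 7 SUMMARY

We determined how well rare boxes can be detected in polynomial time. The optimal guarantee is the explicit function $\sigma^*$, and for nearly empty boxes it becomes nontrivial at volume $1/e$. When the reported box may have any volume, one convex program approaches the optimum with a sample linear in the dimension. Since RAREPATTERNDETECT achieves every fixed positive tolerance with a linear sample, the loss from $\tau$ to $\sigma^*$ is entirely computational.

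These are worst-case results, and we have not evaluated the algorithms on benchmarks. We also leave undecided the boundary case $\sigma=\sigma^*<1$.
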